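# On the exact order of Hölder calmness of solution mappings in parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a monotonicity condition of degree $\beta$, a theorem of Anh, Kruger and Thao gives Hölder calmness of order $1/\beta$ for solutions of Lipschitz equilibrium problems under Hausdorff perturbations of the constraint set. We determine when this order can be raised. We treat problems in Banach spaces that remain solvable under small closed convex perturbations, with a bounded reference set if $\beta>2$. The bifunction is convex in its second variable and smooth of degree $\beta-1$ at the solution, with nonzero gradient there. An order $\tau\in(1/\beta,1]$ then holds for all such perturbations if and only if the caps of the reference set approach a linear subspace at an explicit rate. For Lipschitz variational inequalities with a persistent solution at which the operator does not vanish, we obtain a local characterization without monotonicity.

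**Keywords** Equilibrium problem · calmness · Hausdorff perturbation · well-posedness

## 1 Introduction

The equilibrium model of Blum and Oettli (1994) covers minimization problems, variational inequalities and complementarity problems. A basic question is how far its solutions move when the constraint set $K(\lambda)$ and the bifunction $f(\cdot,\cdot,\mu)$ are perturbed. Following the work of Anh and Khanh (2006, 2007) on Hölder continuity, Anh et al. (2014, Theorem 3.1) proved the calmness estimate

$$\rho\big(S(\bar\lambda,\bar\mu),S(\lambda,\mu)\big)\le k_1d^{\alpha\delta_2/\beta}(\lambda,\bar\lambda)+k_2d^{\delta_1/(\beta-\theta)}(\mu,\bar\mu).\tag{1}$$

Its hypotheses are recalled in Section 2. For strongly monotone problems with Lipschitz data, the order in $\lambda$ is $1/2$. The same order appears for metric projections (see Attouch and Wets (1993)), variational inequalities (see Yen (1995a)) and general variational systems (see Mordukhovich et al. (2017)).

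Lipschitz estimates are known for structured perturbations, such as changes in the right-hand side of a linear system (see Yen (1995b), Lu and Robinson (2008)) or smoothly parametrized constraints (see Bonnans and Shapiro (2000), Gfrerer and Klatte (2016)). Among more recent results, Inoan and Kolumbán (2020) extend the second term of (1) to trifunctions on a fixed set. Wang and Hu (2026) obtain explicit Hölder exponents for generalized equations with a fixed multi-valued part.

This paper allows arbitrary convex perturbations. Under a smoothness condition on the bifunction and a flatness condition on the single set $K(\bar\lambda)$, we replace the first exponent in (1) by $\alpha\tau$ with $\tau>1/\beta$ and keep the second exponent. For bifunctions that are convex in the second variable and smooth of degree $\beta-1$ with nonzero gradient, we prove that flatness is also necessary. We are not aware of an earlier characterization of the orders above $1/\beta$, even for metric projections. The improvement concerns convex sets in Banach spaces. Some additional hypothesis is unavoidable, since our examples show that the order $1/2$ in (1) is attained.

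Section 2 contains the model and the definitions. Section 3 gives the improved estimate, its converse, and the exact orders for several classes of sets. Section 4 deals with Hölder well-posedness.

Unless stated otherwise, $X$ is a real Banach space with closed unit ball $B$ and dual $X^*$, and $\Lambda,M$ are metric spaces. Every metric is denoted by $d$, and $s^-=\max\{-s,0\}$.

## 2 Preliminaries

Given $K:\Lambda\rightrightarrows X$ and $f:X\times X\times M\to\mathbb R$, let $S(\lambda,\mu)$ be the solution set of

$(EP)_{\lambda,\mu}$ Find $x\in K(\lambda)$ such that $f(x,y,\mu)\ge0$ for all $y\in K(\lambda)$.

We fix $\bar x\in S(\bar\lambda,\bar\mu)$ and put $\bar K=K(\bar\lambda)$ and $\bar f=f(\cdot,\cdot,\bar\mu)$. The Hausdorff distance is denoted by $H$, and $\rho(A,A')=\sup\{d(x,x'):x\in A,\ x'\in A'\}$.

In the following conditions, $U$ and $V$ are neighborhoods of $\bar\lambda$ and $\bar\mu$, and $D\supseteq K(U)$. We take $0\le\theta<\beta$, and all other constants are positive.

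$(A_1)$ $|f(x,y,\mu)-\bar f(x,y)|\le n_1d^{\delta_1}(\mu,\bar\mu)d^\theta(x,y)$ for $\mu\in V$ and distinct $x,y\in D$.

$(A_2)$ $|f(x,y,\mu)-f(x,z,\mu)|\le n_2d^{\delta_2}(y,z)$ for $\mu\in V$ and $x,y,z\in D$.

$(A_3)$ $hd^\beta(\bar x,y)\le\bar f(\bar x,y)^-+\bar f(y,\bar x)^-$ for $y\in D$.

$(A_4)$ $H(K(\lambda),\bar K)\le ld^\alpha(\lambda,\bar\lambda)$ for $\lambda\in U$.

These are the hypotheses of Anh et al. (2014), except that their monotonicity condition $(M_2)$ is required in $(A_3)$ only for pairs containing $\bar x$. Their argument still applies, and we include it for completeness. Throughout, $\eta=n_1d^{\delta_1}(\mu,\bar\mu)$.

**Proposition 2.1** *Let $X$ be a metric space and let $(A_1)$–$(A_4)$ hold. Then $S(\bar\lambda,\bar\mu)=\{\bar x\}$, and there are $k_1,k_2>0$ such that (1) holds for all $(\lambda,\mu)\in U\times V$ with $S(\lambda,\mu)\ne\emptyset$.*

*Proof.* Let $x\in S(\lambda,\mu)$, $r=d(x,\bar x)>0$ and $\varepsilon>H(K(\lambda),\bar K)$. There are points of $\bar K$ within $\varepsilon$ of $x$ and points of $K(\lambda)$ within $\varepsilon$ of $\bar x$. Hence $(A_1)$ and $(A_2)$ give

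$$\bar f(\bar x,x)\ge-n_2\varepsilon^{\delta_2},\qquad\bar f(x,\bar x)\ge-n_2\varepsilon^{\delta_2}-\eta r^\theta.$$

By $(A_3)$, $hr^\beta\le2n_2\varepsilon^{\delta_2}+\eta r^\theta$, so one of the two terms on the right is at least $hr^\beta/2$. It remains to let $\varepsilon\downarrow H(K(\lambda),\bar K)$ and use $(A_4)$. $\square$

**Definition 2.1** Let $\nu>0$ and $\xi\in X^*$, and put $g(x,y)=\bar f(x,y)-\xi(y-x)$. We call $\bar f$ *$\nu$-smooth at $\bar x$ with gradient $\xi$* if there is $L>0$ such that, for all small $s>0$ and all $x,y,x',y'\in\bar x+sB$,

$$g(x,x)=0,\qquad|g(x,y)-g(x',y')|\le Ls^\nu\big(\|x-x'\|+\|y-y'\|\big).\tag{2}$$

A $C^{1,1}$ bifunction vanishing on the diagonal is $1$-smooth. So is $\langle F(x),y-x\rangle$ when $F:X\to X^*$ is Lipschitz near $\bar x$, and then $\xi=F(\bar x)$.

Suppose that $\bar f$ is $\nu$-smooth and $\bar K$ is convex. Differentiating $\bar f(\bar x,\cdot)$ along segments shows that $\xi(y-\bar x)\ge0$ for $y\in\bar K$. The *caps* of $\bar K$ are the convex sets

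$$C(t)=\{y-\bar x:\ y\in\bar K,\ \xi(y-\bar x)\le t\},\qquad t>0.$$

**Definition 2.2** Let $0<a\le1$ and $b<a$. The set $\bar K$ is *$(a,b)$-flat along* a closed linear subspace $E$ if there are $c,m>0$ such that, for all small $t>0$,

$$C(t)\cap ct^bB\subseteq E+mt^aB,\tag{3}$$

$$E\cap ct^bB\subseteq C(t)+mt^aB.\tag{4}$$

It is *$(a,b)$-flat* if such a subspace exists.

Thus, in a ball of radius $ct^b$, the cap of height $t$ agrees with $E$ up to the smaller error $mt^a$. The property depends only on $\bar K$, $\bar x$ and $\xi$. It forces $E\subseteq\ker\xi$, because (4) gives $ct^b|\xi(e)|\le t+m\|\xi\|t^a$ for each unit vector $e\in E$.

**Remark 2.1** For $E=\{0\}$, flatness is the familiar growth condition $\|y-\bar x\|\le m(\xi(y-\bar x))^a$ on $\bar K$ near $\bar x$. For closed $\bar K$, $(1,0)$-flatness means that, near $\bar x$, the set $\bar K$ contains $\bar x+E$ and its points satisfy $d(y-\bar x,E)\le m\xi(y-\bar x)$. This is a counterpart of nondegeneracy on a quasi-polyhedral face, used by Burke and Moré (1988) to identify active constraints.

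## 3 The order of Hölder calmness of the solution mapping

Part (a) of the next theorem raises the first exponent in (1). Part (b) is a local version in which monotonicity is replaced by a condition on $E$ alone:

$(N)$ There is $h>0$ such that each sufficiently small $e\in E$ admits $e'\in E$ with $\|e'\|\le2\|e\|$ and $\bar f(\bar x+e,\bar x+e')\le-h\|e\|^\beta$.

**Theorem 3.1** *Suppose that*

(i) *$(A_1)$ and $(A_4)$ hold, and $K$ has convex values;*

(ii) *$\bar f$ is $\nu$-smooth at $\bar x$ with gradient $\xi$, where $0<\nu\le\beta-1$;*

(iii) *$\bar K$ is $(a,b)$-flat along $E$, and*

$$\tau:=\min\Big\{\frac a{\beta-\nu},\frac{1-b}{\beta-1}\Big\}>\frac1\beta.$$

*Then the following assertions hold.*

(a) *If $D$ is a neighborhood of $\bar x$, $(A_2)$ and $(A_3)$ hold, and $\bar f(\bar x,\cdot)$ is convex, then there are $k_1,k_2>0$ such that*

$$\|x-\bar x\|\le k_1d^{\alpha\tau}(\lambda,\bar\lambda)+k_2d^{\delta_1/(\beta-\theta)}(\mu,\bar\mu)\tag{5}$$

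*for all $(\lambda,\mu)$ near $(\bar\lambda,\bar\mu)$ and all $x\in S(\lambda,\mu)$.*

(b) *If $\nu=\beta-1$ and $(N)$ holds, then the same conclusion holds for $x\in S(\lambda,\mu)\cap W$, where $W$ is a fixed neighborhood of $\bar x$.*

*Proof.* We may assume $\bar x=0$. Note that $b<1/\beta$ and $\tau\le a$. Let $x\in S(\lambda,\mu)$ and $r=\|x\|$. The symbol $\lesssim$ denotes an inequality up to a factor depending only on the fixed data.

*Step 1.* Let $t>0$ be small and suppose that

$$H(K(\lambda),\bar K)<t,\qquad\xi(x)\le t,\qquad r^\beta\le t.\tag{6}$$

We show that, for a constant $m_1$, there is $e\in E$ with $\|x-e\|\le m_1t^a$, and each $v\in E$ with $0<\|v\|\le5r$ admits $z\in K(\lambda)$ with

$$\|z-x-v\|\le m_1t^a,\qquad\xi(z-x)\le m_1rt^{1-b}.\tag{7}$$

Put $T=(1+\|\xi\|)t$ and $R=cT^b$. The numbers $t$, $t^a$ and $r\le t^{1/\beta}$ are all $o(R)$ as $t\downarrow0$. Choose $y\in\bar K$ with $\|y-x\|<t$. Then $y\in C(T)\cap RB$, so (3) gives $e\in E$ with $\|x-e\|\le t+mT^a$. In particular, $\|e\|\le R/2$.

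Put $s=2\|v\|/R\in(0,1]$, so that $\|e+v/s\|\le R$. By (4), some $w\in C(T)$ satisfies $\|w-e-v/s\|\le mT^a$. Choose $w'\in K(\lambda)$ with $\|w'-w\|<t$. By convexity, $z=x+s(w'-x)$ lies in $K(\lambda)$. Since $\xi(y)\ge0$,

$$\|z-x-v\|=s\|w'-x-v/s\|\le2(t+mT^a),$$

$$\xi(z-x)\le s\big(\xi(w-y)+2\|\xi\|t\big)\le3sT\le30c^{-1}rT^{1-b}.$$

This proves (7).

*Step 2.* We show that (6) and $(N)$ imply

$$r\lesssim t^\tau+\eta^{1/(\beta-\theta)}.\tag{8}$$

This is clear if $r\le2m_1t^a$. Otherwise $r/2\le\|e\|\le3r/2$. Take $e'$ from $(N)$. Since $\bar f(e,e)=0$, the vector $v=e'-e$ is nonzero, and $\|v\|\le5r$. Take $z$ as in (7). Then $\|z-e'\|\le2m_1t^a<r$, so $x,z,e,e'\in4rB$. As $E\subseteq\ker\xi$, we have $g(e,e')=\bar f(e,e')\le-h(r/2)^\beta$. By $(A_1)$, (7) and (2),

$$-\eta(5r)^\theta\le\bar f(x,z)=\xi(z-x)+g(x,z)\le m_1rt^{1-b}-h(r/2)^\beta+3m_1L(4r)^\nu t^a.$$

The first inequality is trivial if $z=x$. Thus $r^\beta\lesssim rt^{1-b}+r^\nu t^a+\eta r^\theta$. Considering the largest of these three terms gives (8).

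*Step 3.* We prove (a). By Proposition 2.1, $r$ is uniformly small when $(\lambda,\mu)$ is near $(\bar\lambda,\bar\mu)$. In view of $(A_4)$, it suffices to show that

$$r\lesssim\varepsilon^\tau+\eta^{1/(\beta-\theta)}\tag{9}$$

for all small $\varepsilon>H(K(\lambda),\bar K)$. We may therefore suppose $r>\varepsilon$ and $\eta(2r)^\theta\le hr^\beta/2$. Let $L_1$ be a Lipschitz constant of $\bar f$ near $(0,0)$. Testing the solution $x$ at a point of $K(\lambda)$ of norm less than $\varepsilon$ gives

$$g(x,0)-\xi(x)=\bar f(x,0)\ge-L_1\varepsilon-hr^\beta/2.\tag{10}$$

Similarly, $\bar f(0,x)\ge-L_1\varepsilon$. Hence $(A_3)$ yields $hr^\beta\le4L_1\varepsilon$, and (10) gives $\xi(x)\le g(x,0)+3L_1\varepsilon$.

The convex function $\bar f(0,\cdot)$ vanishes at $0$ and has derivative $\xi$ there, so it is nonnegative on $\ker\xi$. By $(A_3)$,

$$g(y,0)=\bar f(y,0)\le-h\|y\|^\beta\quad\text{for all small }y\in\ker\xi.$$

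In particular, $(N)$ holds with $e'=0$.

Suppose $\xi(x)>0$. Fix $n\in X$ with $\xi(n)=1$ and put $y=x-\xi(x)n\in\ker\xi$. Then $\|y\|\lesssim r$, and

$$g(x,0)\le g(x,0)-g(y,0)\lesssim r^\nu\xi(x).$$

For small $r$, this gives $g(x,0)\le\xi(x)/2$, whence $\xi(x)\le6L_1\varepsilon$. So, whatever the sign of $\xi(x)$, (6) holds with $t$ a constant multiple of $\varepsilon$. Now (8) gives (9).

*Step 4.* We prove (b). Let $r$ be small and make the same reductions as in Step 3. The derivation of (10) then uses only (i) and (ii). Since $|g(x,0)|\le Lr^\beta$, condition (6) holds with $t$ a constant multiple of $\varepsilon+r^\beta$. By (8),

$$r\lesssim\varepsilon^\tau+r^{\beta\tau}+\eta^{1/(\beta-\theta)}.$$

As $\beta\tau>1$, the middle term can be absorbed into the left side when $W$ is small. This proves (9). $\square$

We turn to the converse. Let $\mathcal K$ be the metric space, under $H$, of nonempty closed convex sets at finite Hausdorff distance from $\bar K$. For $A\in\mathcal K$, put

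$$\Sigma(A)=\{x\in A:\ \bar f(x,y)\ge0\ \text{ for all }y\in A\}.$$

This is the solution mapping for $\Lambda=\mathcal K$ and $K(A)=A$, where $(A_4)$ holds with $l=\alpha=1$. The next theorem assumes no monotonicity.

**Theorem 3.2** *Let $\beta>1$, $1/\beta<\tau\le1$ and $b=1-(\beta-1)\tau$. Suppose that*

(i) *$\bar K$ is closed and convex, and is bounded if $b<0$;*

(ii) *$\bar f$ is $(\beta-1)$-smooth at $\bar x$ with gradient $\xi\ne0$, and $\bar f(x,\cdot)$ is convex for $x$ near $\bar x$;*

(iii) *there are $k,\varepsilon_0>0$ and a neighborhood $W$ of $\bar x$ such that, for all $A\in\mathcal K$ with $H(A,\bar K)\le\varepsilon_0$,*

$$\emptyset\ne\Sigma(A)\cap W\subseteq\bar x+kH^\tau(A,\bar K)B.$$

*Then $\bar K$ is $(\tau,b)$-flat.*

*Proof.* Assume $\bar x=0$, put $\nu=\beta-1$ and $p=1/\tau<\beta$, and fix $n$ with $\xi(n)=1$. Note that $\tau-b=\beta\tau-1>0$.

For small $x$, the convex function $\bar f(x,\cdot)$ is continuous and zero at $x$. Let $G(x)\ne\emptyset$ be its subdifferential at $x$. By (2),

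$$\|\zeta-\xi\|\le L\|x\|^\nu\quad\text{for }\zeta\in G(x).\tag{11}$$

We use the optimality condition of convex analysis (see Zălinescu (2002)): a point minimizes a continuous convex function over a convex set if and only if some subgradient at that point attains its minimum over the set there. Thus a small $x\in A$ belongs to $\Sigma(A)$ if and only if it minimizes some $\zeta\in G(x)$ over $A$.

Fix a small $s_1\in(0,1]$ such that $s_1B\subseteq W$ and $\zeta(n)\ge1/2$ whenever $x\in s_1B$ and $\zeta\in G(x)$.

*Step 1.* We show that there is $k'>0$ such that, for $x\in\bar K\cap s_1B$ and $\zeta\in G(x)$,

$$\|x\|^p\le k'\Gamma,\qquad\text{where }\Gamma=\sup_{y\in\bar K}\zeta(x-y).\tag{12}$$

If $2\Gamma\|n\|>\varepsilon_0$, this follows from $\|x\|\le1$. Otherwise let $A$ be the closed convex hull of $\{x\}\cup(\bar K+2\Gamma n)$. Then $H(A,\bar K)\le2\Gamma\|n\|$, and $x$ minimizes $\zeta$ over $A$. Hence $x\in\Sigma(A)\cap W$, and (iii) gives (12).

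This settles the case $b<0$. There $\nu>p$ and $\Gamma\le\xi(x)+L\|x\|^\nu\operatorname{diam}\bar K$, so $\|x\|^p\le2k'\xi(x)$ for all small $x\in\bar K$. Since $C(t)$ is convex and contains $0$, it follows that $C(t)\subseteq(2k't)^\tau B$ for small $t$. Thus $\bar K$ is $(\tau,b)$-flat along $\{0\}$. From now on, $0\le b<1$.

*Step 2.* We produce solutions on homothetic copies of $\bar K$. Fix $s\in(0,s_1]$ with $4k'Ls^{\beta-p}\le1/2$. Let $\sigma>0$ be small, $u\in\bar K\cap\sigma^2B$ and $0<q\le4$. Put

$$A_1=\frac{\bar K+qu}{1+q}\subseteq\bar K,\qquad A_2=\bar K+\sigma n,\qquad A=\overline{\operatorname{co}}(A_1\cup A_2).$$

Then $H(A,\bar K)\le\sigma\|n\|$. By (iii), there is $x\in A$ with $\|x\|\le k(\sigma\|n\|)^\tau\le s$ which minimizes some $\zeta\in G(x)$ over $A$. Since $\xi\ge0$ on $A$, comparison with the points of $A_1$ and (11) give

$$\sup_{y\in\bar K}\zeta(x-y)\le q\zeta(u-x)\le4\big(\xi(u)+L\|x\|^\nu\|u\|+L\|x\|^\beta\big).\tag{13}$$

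The right side is $O(\sigma^2+\sigma^{\beta\tau})$, uniformly in $u$ and $q$. Fix $\sigma$ so small that it is at most $\sigma/4$. Then $\zeta\ge\zeta(x)+\sigma/4$ on $A_2$.

Write $x$ as a limit of points $(1-\kappa_j)x_j+\kappa_jx_j'$ with $x_j\in A_1$, $x'_j\in A_2$ and $\kappa_j\in[0,1]$. Applying $\zeta$ shows that $\kappa_j\to0$. By convexity of $\bar K$, these points have the form

$$\omega_jy_j+(1-\omega_j)u+\kappa_j\sigma n,\qquad y_j\in\bar K,\quad\omega_j=\frac{1-\kappa_j}{1+q}+\kappa_j.$$

Hence $y_j\to y:=(1+q)x-qu$, and $y\in\bar K$. Consequently $x\in A_1\subseteq\bar K$, and $y$ minimizes $\zeta$ over $\bar K$.

*Step 3.* We show that points of a cap can be approximately reflected through the origin. Put $c_1=\min\{\sigma^2,1/(16k'L)\}$. We claim that there is $m_1>0$ such that, for $0<t\le1$, $u\in C(t)\cap c_1t^bB$ and $0<q\le4$, some $y\in\bar K$ satisfies

$$\|y+qu\|\le m_1t^\tau,\qquad\xi(y)\le m_1t^{1-b}\|y\|.\tag{14}$$

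Take $x,y,\zeta$ from Step 2. By (12), (13) and the choice of $s$,

$$\|x\|^p\le8k'\big(t+L\|x\|^\nu\|u\|\big).$$

If $\|x\|^p>t$, then $\|x\|^\nu\|u\|\le c_1\|x\|^{\nu+pb}=c_1\|x\|^p$, and so $\|x\|^p\le16k't$. In either case $\|x\|\lesssim t^\tau$. The first inequality in (14) follows from $y+qu=(1+q)x$. For the second, $\zeta(y)\le\zeta(0)=0$ and (11) give $\xi(y)\le L\|x\|^\nu\|y\|$, and $\nu\tau=1-b$.

*Step 4.* We compare caps at neighboring scales. Put

$$t_j=2^{-j},\qquad C_j=t_j^{-b}C(t_j),\qquad\gamma_j=2m_1t_j^{\tau-b},\qquad\Delta_j=2\sum_{i\ge j}\gamma_i=m_2t_j^{\tau-b},$$

where $m_2$ is a constant. Fix $c_2\in(0,c_1]$ with $4m_1c_2\le1/4$, and then $j_0\ge0$ with $m_1\gamma_{j_0}\le1/4$ and $\Delta_{j_0}\le c_2/4$. We claim that, for $i,j\ge j_0$ with $|i-j|\le1$ and for $\kappa\in\{1,2\}$,

$$-\kappa(C_j\cap c_2B)\subseteq C_i+\gamma_jB.\tag{15}$$

Given $w\in C_j\cap c_2B$, apply (14) with $t=t_j$, $u=t_j^bw$ and $q=\kappa(t_i/t_j)^b\le4$. Then

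$$\|t_i^{-b}y+\kappa w\|\le\gamma_j,\qquad\xi(y)\le m_1t_j(4c_2+\gamma_j)\le t_j/2\le t_i.$$

So $t_i^{-b}y\in C_i$, which proves (15). Using (15) twice with $\kappa=1$, the first time without changing the index, we obtain

$$C_j\cap\tfrac34c_2B\subseteq C_i+2\gamma_jB\qquad(i,j\ge j_0,\ |i-j|\le1).\tag{16}$$

*Step 5.* We construct $E$ by a dyadic limit, in the spirit of Hyers (1941). The set

$$C_\infty=\{w\in X:\ d(w,C_j)\to0\}$$

is closed and convex and contains $0$. We claim that, for $j\ge j_0$,

$$C_j\cap\tfrac12c_2B\subseteq C_\infty+\Delta_jB,\qquad C_\infty\cap\tfrac14c_2B\subseteq C_j+2\Delta_jB.\tag{17}$$

Starting from a point of norm at most $c_2/2$, we can iterate (16) through increasing indices, or through decreasing indices down to $j_0$. Indeed, the total displacement never exceeds $\Delta_{j_0}\le c_2/4$. Iterating upwards from $C_j$ gives a Cauchy sequence of total length at most $\Delta_j$, with limit in $C_\infty$. This proves the first inclusion. For the second, approximate $w\in C_\infty\cap\frac14c_2B$ within $\Delta_j$ by a point of some $C_i$ with $i>j$, and iterate downwards to $C_j$.

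Let $w\in C_\infty$ with $\|w\|<c_2$. Letting $i=j\to\infty$ in (15) shows that $-w,-2w\in C_\infty$, and therefore also $2w\in C_\infty$. Hence the convex cone $E$ generated by $C_\infty$ is symmetric, so it is a linear subspace. If $e\in E\cap c_2B$, then $2^{-i}e\in C_\infty$ for large $i$, and repeated doubling gives $e\in C_\infty$. Thus $E\cap c_2B=C_\infty\cap c_2B$, and $E$ is closed.

Finally, let $c=c_2/8$ and $t_{j+1}<t\le t_j$ with $j\ge j_0$. By (17),

$$C(t)\cap ct^bB\subseteq t_j^b\big(C_j\cap\tfrac12c_2B\big)\subseteq E+2m_2t^\tau B,$$

$$E\cap ct^bB\subseteq t_{j+1}^b\big(C_\infty\cap\tfrac14c_2B\big)\subseteq C(t)+2m_2t^\tau B.$$

These are (3) and (4) with $a=\tau$. $\square$

We say that $\Sigma$ *has order* $\tau$ if $\rho(\Sigma(\bar K),\Sigma(A))\le kH^\tau(A,\bar K)$ for some $k$ and all $A\in\mathcal K$ near $\bar K$.

**Corollary 3.1** *Let $\beta,\tau,b$ be as in Theorem 3.2, and let its conditions* (i) *and* (ii) *hold. Suppose that $\bar f$ satisfies $(A_2)$ and $(A_3)$ on $D=\{x:d(x,\bar K)\le\varepsilon_0\}$ for some $\varepsilon_0>0$, and that $\Sigma(A)\ne\emptyset$ for $A\in\mathcal K$ near $\bar K$. Then $\Sigma$ has order $\tau$ if and only if $\bar K$ is $(\tau,b)$-flat.*

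*Proof.* By Proposition 2.1, $\Sigma(\bar K)=\{\bar x\}$. Sufficiency is Theorem 3.1(a) with $a=\tau$ and $\nu=\beta-1$. Necessity is Theorem 3.2 with $W=X$. $\square$

**Remark 3.1** For a given $\beta$, the attainable orders in Corollary 3.1 depend on $\bar f$ only through $\bar x$ and $\xi$. No order exceeds $1$, as the translates $\bar K+\sigma n$ with $\xi(n)=1$ show. The hypotheses hold with $\beta=2$ and $\delta_2=1$ for every variational inequality on a bounded closed convex subset of a Hilbert space with a Lipschitz, strongly monotone operator $F$ satisfying $F(\bar x)\ne0$.

The perturbed sets in Theorem 3.1 cannot be allowed to be nonconvex.

**Example 3.1** In $\mathbb R^2$, take $\bar K=[-1,1]\times\{0\}$, $\bar x=0$ and

$$\bar f(x,y)=y_2-x_2+\langle2x+y,y-x\rangle.$$

This bifunction is $1$-smooth and convex in $y$, and $\bar f(x,y)+\bar f(y,x)=-\|x-y\|^2$. The set $\bar K$ is $(1,0)$-flat, so the order under convex perturbations is $1$.

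For $0\le\lambda\le1/5$, put $x_\lambda=(\sqrt\lambda/2,-\lambda)$ and $K(\lambda)=\bar K\cup\{x_\lambda\}$. Then $H(K(\lambda),\bar K)=\lambda$, and

$$\bar f(x_\lambda,(s,0))=\lambda+(s+\sqrt\lambda)(s-\sqrt\lambda/2)-2\lambda^2\ge\tfrac7{16}\lambda-2\lambda^2\ge0.$$

So $x_\lambda$ is a solution on $K(\lambda)$, although $\|x_\lambda\|\ge\sqrt\lambda/2$.

For variational inequalities, monotonicity can be replaced by a condition that is also necessary. For $F:X\to X^*$, $A\in\mathcal K$ and $\mu\in X^*$, let $\Sigma(A,\mu)$ be the solution set of

$(VI)$ Find $x\in A$ such that $\langle F(x)-\mu,y-x\rangle\ge0$ for all $y\in A$.

We call $\bar x\in\Sigma(\bar K,0)$ *persistent* if each of its neighborhoods meets $\Sigma(A,0)$ for all $A\in\mathcal K$ sufficiently near $\bar K$.

**Theorem 3.3** *Let $\bar K$ be closed and convex, let $\bar x$ be persistent, and let $F$ be Lipschitz near $\bar x$ with $\xi=F(\bar x)\ne0$. For $1/2<\tau\le1$, the following are equivalent.*

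(a) *There are $k>0$ and a neighborhood $W$ of $\bar x$ such that*

$$\|x-\bar x\|\le k\big(H^\tau(A,\bar K)+\|\mu\|\big)$$

*for all $(A,\mu)$ near $(\bar K,0)$ and all $x\in\Sigma(A,\mu)\cap W$.*

(b) *$\bar K$ is $(\tau,1-\tau)$-flat along a subspace $E$, and there is $h>0$ such that $\|F(\bar x+e)|_E\|\ge h\|e\|$ for all small $e\in E$.*

*Proof.* Assume $\bar x=0$.

(b) $\Rightarrow$ (a). For small $e\in E$, choose $v\in E$ with $\|v\|=\|e\|$ and $\langle F(e),v\rangle\le-h\|e\|^2/2$. This gives $(N)$ with $e'=e+v$. Apply Theorem 3.1(b) with $\beta=2$ and $\theta=\delta_1=1$.

(a) $\Rightarrow$ (b). Theorem 3.2 gives flatness along some $E$. Let $\ell>0$ be a Lipschitz constant of $F$ near $0$. Take $e\in E$ with $r=\|e\|>0$ small. All the $o$-terms below are uniform in $e$ as $r\to0$.

Let $\mu\in X^*$ be a norm-preserving extension of $F(e)|_E$, and put $\zeta=F(e)-\mu$. Since $\xi|_E=0$, we have $\|\mu\|\le\ell r$, and $\zeta-\xi$ vanishes on $E$. Therefore

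$$|\zeta(y)-\xi(y)|\le2\ell r\,d(y,E)\quad\text{for all }y\in X.\tag{18}$$

Choose $q>2$ with $q(1-\tau)<1$. By (4) with $t=r^q$, there is $x\in\bar K$ with $\|x-e\|=o(r)$ and $\xi(x)=o(r^2)$. By (18), $\zeta(x)=o(r^2)$.

Put $Q=\bar K\cap3rB$. If $y\in Q$ and $\zeta(y)<0$, then (18) gives $\xi(y)\le6\ell r^2$. So (3) with $t=6\ell r^2$ gives $d(y,E)=o(r)$, and then $\zeta(y)\ge-o(r^2)$ by (18). Consequently $\zeta(x)\le\inf_Q\zeta+\kappa^2r^2$ for some positive $\kappa=o(1)$.

By the variational principle of Ekeland (1974), there is $x'\in Q$ with $\|x'-x\|\le\kappa r$ which minimizes $\zeta+\kappa r\|\cdot-x'\|$ over $Q$. Since $\|x'\|<3r$, it minimizes this convex function over $\bar K$. Hence $x'$ minimizes $\zeta+\mu'$ over $\bar K$ for some $\mu'\in X^*$ with $\|\mu'\|\le\kappa r$. This means that

$$x'\in\Sigma\big(\bar K,\ \mu+F(x')-F(e)-\mu'\big).$$

By (a), $r\le k\|\mu\|+o(r)$, which proves (b). $\square$

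We now compute the largest order for three classes of sets.

**Proposition 3.1** *Let $X=\mathbb R^N$ with $N\ge2$ and $\bar x=0$, and let the hypotheses of Corollary 3.1 hold with $\beta=2$ and $\delta_2=1$.*

(i) *Suppose $\bar K$ is a polyhedron with tangent cone $T$ at $0$. The largest order of $\Sigma$ is $1$ if $Z=T\cap\ker\xi$ is a subspace (strict complementarity), and $1/2$ otherwise.*

(ii) *Suppose $\xi(x)=x_N$ and, near $0$, $\bar K=\{x:x_N\ge\sum_{i<N}|x_i|^{p_i}\}$ with $p_i\ge1$. The largest order is*

$$\min_{i<N}\max\{1/p_i,\ 1-1/p_i\}.$$

(iii) *Suppose $\xi(x)=x_N$ and, near $0$, $\bar K$ is the epigraph of a convex $C^\infty$ function $\psi$ whose Taylor series at $0$ starts with a nonzero form $P$ of degree $q\ge2$. The largest order is $1-1/q$.*

*Proof.* The order $1/2$ holds by Proposition 2.1. For $\tau\in(1/2,1]$, we test $(\tau,1-\tau)$-flatness. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis.

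(i) The error bound of Hoffman (1952) for linear systems gives $d(y,Z)\le m\xi(y)$ on $T$. Hence $Z\cap cB\subseteq C(t)\subseteq Z+mtB$ for some $c>0$. If $Z$ is a subspace, then $\bar K$ is $(1,0)$-flat along $Z$. Conversely, suppose $\bar K$ is $(\tau,1-\tau)$-flat along $E$. Dividing (3) and (4) by $t^{1-\tau}$ and letting $t\downarrow0$ gives $Z\subseteq E$ and $E\subseteq Z$.

(ii) For small $t$, the points of $C(t)$ satisfy $|x_i|\le t^{1/p_i}$ for $i<N$, and $0\le x_N\le t$. Suppose that no $1/p_i$ lies in $(1-\tau,\tau)$, and let $E$ be spanned by the $\mathbf e_i$ with $1/p_i\le1-\tau$. Then (3) is immediate. Also (4) holds, because $v+t\mathbf e_N\in C(t)$ whenever $v\in E$ and $\|v\|\le t^{1-\tau}/N$.

Suppose instead that $1-\tau<1/p_i<\tau$ for some $i$ and that flatness holds along some $E$. Applying (3) to $t^{1/p_i}\mathbf e_i+t\mathbf e_N$ shows that $\mathbf e_i\in E$. Then (4) gives $ct^{1-\tau}\le t^{1/p_i}+mt^\tau$, which fails for small $t$.

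(iii) Since $\psi(v)=O(\|v\|^q)$, flatness along $\ker\xi$ holds if $\tau\le1-1/q$. To exclude larger orders, it suffices to exclude flatness when $1-1/q<\tau<1$. Suppose it holds along $E$, and take a unit vector $v\in\ker\xi$ with $P(v)>0$. For a small $c'>0$, the point $c'\sqrt t\,v+t\mathbf e_N$ lies in $C(t)$, so (3) gives $v\in E$. By (4), there are $v_t\to v$ with $\psi(ct^{1-\tau}v_t)\le t$. This forces $t^{q(1-\tau)}=O(t)$, a contradiction. $\square$

**Remark 3.2** By (ii), every number in $[1/2,1]$ occurs as a largest order, whereas (1) gives $1/2$ in all these cases. In (i), the perturbed sets need not be polyhedra. The order $1$ there is closely related to the linear growth of the gap function on polytopes under geometric stability, used by Marcotte and Dussault (1989).

## 4 The order of Hölder well-posedness

For $\varepsilon\ge0$ and $A\in\mathcal K$, consider the approximate solution set

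$$\widetilde\Sigma(\varepsilon,A)=\{x\in A:\ \bar f(x,y)+\varepsilon\ge0\ \text{ for all }y\in A\}.$$

Anh et al. (2014) call a solvable problem Hölder well-posed when its approximate solution mapping is Hölder calm. For $\delta_2=1$, the proof of their Theorem 4.1 gives the order $1/\beta$ in both $\varepsilon$ and $H(A,\bar K)$. We use their device of treating $\varepsilon$ as a parameter of the bifunction.

**Theorem 4.1** *Under the hypotheses of Corollary 3.1, $\bar K$ is $(\tau,b)$-flat if and only if there are $k_1,k_2>0$ such that*

$$\rho\big(\widetilde\Sigma(0,\bar K),\widetilde\Sigma(\varepsilon,A)\big)\le k_1H^\tau(A,\bar K)+k_2\varepsilon^{1/\beta}$$

*for all $(\varepsilon,A)$ near $(0,\bar K)$.*

*Proof.* The function $f(x,y,\varepsilon)=\bar f(x,y)+\varepsilon$ satisfies $(A_1)$ with $n_1=\delta_1=1$ and $\theta=0$, and inherits $(A_2)$ from $\bar f$. Since $\widetilde\Sigma(0,\bar K)=\{\bar x\}$, flatness implies the estimate by Theorem 3.1(a). For the converse, take $\varepsilon=0$ and apply Corollary 3.1. $\square$

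## 5 Conclusion

For the convex equilibrium problems of Corollary 3.1, the attainable orders of calmness above $1/\beta$ are determined exactly by the caps of the reference constraint set. The same condition governs Hölder well-posedness. For the variational inequalities of Theorem 3.3, this condition and nondegeneracy along the limiting subspace characterize the improved local estimate without monotonicity. The corresponding characterization for bifunctions that are not differentiable at the solution is not addressed here.
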